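\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,booktabs,amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\tilO}{\widetilde{O}}
\newcommand{\hop}{\operatorname{hop}}
\newcommand{\Explore}{\texttt{Explore}}

\title{A Simple Proof of the All-Pairs Shortest Paths Bounds\\ in the Hybrid Network Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the hybrid network model of Augustine, Hinnenthal, Kuhn, Scheideler and Schneider, nodes communicate without limit along the edges of a graph, and each node can also exchange $\Theta(\log n)$ short messages per round with nodes of its choice. For connected undirected graphs with polynomially bounded positive integer weights, these authors showed that the all-pairs shortest paths problem (APSP) can be solved exactly in $\tilO(n^{2/3})$ rounds, and that approximating it within a factor of $3$ has randomized complexity $\widetilde\Theta(\sqrt n)$. Kuhn and Schneider later obtained exact distances in $\tilO(\sqrt n)$ rounds. The algorithms of the first paper rest on a token dissemination protocol, and that of the second needs a token routing protocol as well.

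We give a short, self-contained proof that uses neither protocol. On the same graphs, our algorithm solves APSP exactly in $O(\sqrt{n\log n})$ rounds with high probability. Nearby nodes form teams, and each team samples a skeleton graph of its own. Every node then has to contact just one random node, and the probabilistic analysis consists of two union bounds. We also reprove the lower bounds, which match up to logarithmic factors, by direct counting.
\end{abstract}

\section{Introduction}

A device in a modern network often has two ways to communicate: fast links to the devices around it, and a slower shared infrastructure that reaches everyone. Augustine et al.~\cite{AHKSS} proposed a model for such \emph{hybrid networks}. Their central result concerns the all-pairs shortest paths problem (APSP), which needs nearly $n$ rounds if either mode is used alone. With both modes, they compute exact distances in $\tilO(n^{2/3})$ rounds and approximate distances in $\tilO(\sqrt n)$ rounds, and they show that the latter bound is tight up to logarithmic factors.\footnote{A tilde over $O$ or $\Theta$ suppresses powers of $\log n$. Theorem and equation numbers of \cite{AHKSS} refer to its arXiv version.}

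Most of the effort in these upper bounds, and in their improvement by Kuhn and Schneider~\cite{KS}, goes into moving data to and from a small set of sampled nodes. We show that this work disappears if different sources use different samples. Section~\ref{sec:model} recalls the model, Section~\ref{sec:contrib} lists what we prove, and Section~\ref{sec:related} compares the proof with earlier ones.

\subsection{Hybrid Communication Model}\label{sec:model}

We use the model of \cite{AHKSS}. The \emph{local network} is a connected undirected graph $G=(V,E,w)$ on $V=\{1,\dots,n\}$, whose weights are positive integers bounded by a polynomial in $n$. At the start, a node knows $n$, its identifier, and its incident edges with their weights. Computation is free, and communication takes place in synchronous rounds, in messages of $O(\log n)$ bits.

In one round, an edge of $G$ carries at most $\lambda$ messages (the \emph{local capacity}). Any two nodes may also communicate over the \emph{global network}, in which a node can send and receive at most $\gamma$ messages per round (the \emph{global capacity}). Excess messages are lost, and an adversary decides which. We take $\gamma=\Theta(\log n)$ and, unless stated otherwise, $\lambda=\infty$. Throughout, $c>0$ is an arbitrary constant, $n$ is sufficiently large, and \emph{w.h.p.}\ means with probability at least $1-n^{-c}$.

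\subsection{Contributions}\label{sec:contrib}

We reprove the upper and lower bounds of \cite{AHKSS} for APSP, using no lemma from that or any other paper. The single-source algorithms of \cite{AHKSS} are separate results, which we do not treat. Table~\ref{tab} compares the upper bounds.

\begin{table}[h]
\centering\small
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{@{}lllll@{}}
\toprule
Reference & Approx. & Weights & Complexity & Token protocols used\\
\midrule
\cite[Thm.~2.2]{AHKSS} & exact & weighted & $\tilO(n^{2/3})$ & dissemination\\
\cite[Thm.~2.3]{AHKSS} & $3$ & weighted & $\tilO(\sqrt n)$ & dissemination\\
\cite[Thm.~2.4]{AHKSS} & $1+\varepsilon$ & unweighted & $\tilO(\sqrt{n/\varepsilon})$ & dissemination\\
\cite[Thm.~1.1]{KS} & exact & weighted & $\tilO(\sqrt n)$ & dissemination and routing\\
Theorem~\ref{thm:upper} & exact & weighted & $O(\sqrt{n\log n})$ & none\\
\bottomrule
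\end{tabular}
\caption{Algorithms for APSP, with $0<\varepsilon\le 1$. All are randomized and succeed w.h.p.}
\label{tab}
\end{table}

\paragraph{Upper Bounds.} A single algorithm solves APSP exactly in $O(\sqrt{n\log n})$ rounds w.h.p.\ (Theorem~\ref{thm:upper}), which implies all other rows of the table. The exponent $1/2$ for exact distances is due to \cite{KS}; our contribution is the simpler algorithm and proof. The new idea is to give each group of nearby sources its own skeleton graph, with one skeleton node chosen by each member.

\paragraph{Lower Bounds.} We recover the bounds $\Omega(\sqrt n/\log n)$ for approximation factors $O(\sqrt n\log n)$ and $\Omega(\sqrt{n/\log n})$ for exact distances (Theorem~\ref{thm:lower}). Our algorithm is therefore within a factor $O(\log n)$ of optimal in the worst case.

\paragraph{Congestion of Local Edges.} The APSP algorithms of \cite{AHKSS} still work with local capacity $\Theta(n)$. So does ours (Lemma~\ref{lem:local}).

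\subsection{Related Work}\label{sec:related}

Both earlier proofs use one skeleton graph for the entire network. Augustine et al.~\cite{AHKSS} broadcast it, together with distances from the other nodes to the skeleton, by \emph{token dissemination}. This protocol has four stages (balancing, multiplication, seeding and local flooding), and its analysis takes five probabilistic lemmas. Their approximation results need a further analysis of the stretch. Kuhn and Schneider~\cite{KS}, whose algorithm is the closest to ours, also broadcast the skeleton. They then deliver to each skeleton node its distances from all sources by \emph{token routing}, which recruits helper sets for senders and receivers and connects them through relays chosen by a shared hash function.

Later papers treat exact distances from fewer sources~\cite{CLP}, deterministic approximations~\cite{AG}, and bounds that adapt to the topology~\cite{CHLS}. They develop dissemination and routing further. We know of no earlier proof of a sublinear bound for exact APSP on general graphs in this model that avoids such protocols.

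The remaining ingredients of our proof are known. Shortening paths through a random sample goes back to Ullman and Yannakakis~\cite{UY}. Our Equation~\eqref{eq:main} has the form of \cite[Eq.~(4)]{AHKSS}, and leaving distance labels at skeleton nodes for nearby nodes to collect is the plan of \cite{KS}. Partitions like our teams were used for broadcasting in \cite{AG,CHLS}. We build them by clustering around well-separated centers, as in \cite{KS}, and cutting large clusters into pieces, as in \cite{AG}. The use of Bellman--Ford to save local capacity is from \cite{AHKSS}. So is the bottleneck construction behind the lower bounds, where we only replace an entropy and simulation argument by counting.

\section{Overview}

After fixing notation, we explain the ideas and state the two theorems. The proofs follow in Sections~\ref{sec:teams} and~\ref{sec:apsp}.

\subsection{Preliminaries and Problem Definitions}

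We write $d_H(u,v)$ for the weighted distance in a graph $H$, and $d$ for $d_G$. Further, $\hop(u,v)$ is the least number of edges on a $u$-$v$-path in $G$, and $d_k(u,v)$ is the least weight of such a path with at most $k$ edges ($\infty$ if there is none). We fix
\[
h:=\Big\lceil\sqrt{(c+4)\,n\ln n}\,\Big\rceil\le n .
\]
The subroutine \Explore{} lasts $4h$ rounds, in each of which every node tells its neighbors in $G$ all that it knows. Afterwards a node knows whatever was known within $4h$ hops of it before the call. In particular, the first call tells each node $v$ all values $d_h(v,\cdot)$ and its hop-distances to all nodes within $2h$ hops.

\paragraph{All-Pairs Shortest Paths Problem (APSP).} Each node $u$ must output $d(s,u)$ for each source $s\in V$. In the $\alpha$-approximate problem, any value between $d(s,u)$ and $\alpha\, d(s,u)$ is accepted.

\subsection{Upper Bounds for Exact APSP}

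A sample of $h$ random nodes is likely to cut a shortest path into pieces of at most $h$ edges, whose weights can be found locally. A node $u$ can therefore compute $d(s,u)$ once the sampled nodes near $u$ have been told their distances from $s$. If all sources share one sample, then each sampled node has to receive $n$ distances, far more than its global capacity allows. But nothing requires the sources to share. With many independent samples, the same traffic spreads over all of $V$.

A single source cannot afford a sample of its own, since it would have to fetch about $h^2$ pairwise distances. A group of $h$ nearby sources can: each member fetches one row of the table, and the rows are pooled over the local network. We thus partition $V$ into \emph{teams} of about $h$ nearby nodes, and let each node $v$ pick a \emph{landmark} $r(v)\in V$, uniformly and independently. For a team $T$, put $M_T:=\{r(v):v\in T\}$. The \emph{skeleton} $S_T$ is the graph on $T\cup M_T$ that has an edge $\{x,y\}$ of weight $d_h(x,y)$ whenever this value is finite. For a source $s$ in team $T$, node $u$ outputs
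\begin{equation}\label{eq:main}
\delta(s,u):=\min\Big(d_h(s,u),\ \min_{y\in M_T}\big(d_{S_T}(s,y)+d_h(y,u)\big)\Big).
\end{equation}
To make this possible, each $v\in T$ fetches one row of weights of $S_T$ from $r(v)$, and later sends $r(v)$ the values $d_{S_T}(s,r(v))$ for $s\in T$. Once the teams are formed, there is no other global communication.

\begin{theorem}\label{thm:upper}
In the model of Section~\ref{sec:model}, APSP can be solved exactly in $O(\sqrt{n\log n})$ rounds w.h.p.
\end{theorem}

\subsection{Lower Bounds for APSP}

In $t$ rounds, the end node of a long path learns about the distant part of the graph only through global messages that reach the first $t$ nodes of the path. These messages hold $O(t^2\log^2 n)$ bits. We count the instances that the end node has to tell apart.

\begin{theorem}[Augustine et al.~\cite{AHKSS}]\label{thm:lower}
Suppose that a $t$-round algorithm in the model of Section~\ref{sec:model} solves $\alpha$-approximate APSP with probability at least $1/2$ on every unweighted $n$-node tree. If $\alpha=O(\sqrt n\log n)$, then $t=\Omega(\sqrt n/\log n)$. If $\alpha=1$, then $t=\Omega(\sqrt{n/\log n})$.
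\end{theorem}

\section{Team Formation}\label{sec:teams}

The teams come from a deterministic greedy procedure. Initially no node is a center.

\begin{algorithm}[H]
\caption{\texttt{Form-Teams}}\label{alg:teams}
\begin{algorithmic}[1]
\State \Explore
\For{$\lfloor n/h\rfloor$ iterations}
  \State the smallest node with no center within $2h$ hops, if any, becomes a \emph{center} and is announced to all
\EndFor
\State each node joins the \emph{cell} of the center fewest hops away \Comment{\textit{ties go to the smaller center}}
\State \Explore \Comment{\textit{learn the members of the cell}}
\State sort each cell and cut it into teams of $h$ nodes, adding the remainder to the last team
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:teams}
In $O(h)$ rounds, Algorithm~\ref{alg:teams} partitions $V$ into teams $T$ with $h\le|T|<2h$. Teammates are at most $4h$ hops apart, and every node knows its team.
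\end{lemma}

\begin{proof}
A node knows the earlier centers, so it knows whether it is a candidate in line~3. The smallest candidate is found and announced by one pass up and down the binary tree of global links in which $i>1$ has parent $\lfloor i/2\rfloor$. This takes $O(\log n)$ rounds, so the total time is $O(h+\frac nh\log n)=O(h)$.

As $G$ is connected, every ball of radius $h$ hops has at least $h$ nodes. Nodes that are pairwise more than $2h$ hops apart have disjoint balls, so there are at most $\lfloor n/h\rfloor$ of them. Hence no candidate is left after the loop. Every node is thus within $2h$ hops of its center and within $4h$ hops of its whole cell, which it learns in line~5. A cell contains the ball around its center, because the nodes of that ball are more than $h$ hops from all other centers. So each cell has at least $h$ nodes, and its members can carry out line~6 without communication.
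\end{proof}

\section{All Pairs Shortest Paths}\label{sec:apsp}

\subsection{Upper Bounds for Exact APSP}

We first give the algorithm, then the two facts we need about the landmarks, and then the proof of Theorem~\ref{thm:upper}.

\begin{algorithm}[H]
\caption{\texttt{Exact-APSP} (code of a node $v$, whose team is $T$)}\label{alg:apsp}
\begin{algorithmic}[1]
\State \texttt{Form-Teams} \Comment{\textit{learn $T$ and $d_h(v,\cdot)$}}
\State pick $r(v)\in V$ uniformly at random
\State \Explore \Comment{\textit{learn $M_T$}}
\State for each $y\in M_T$ in turn, ask $r(v)$ for $d_h(r(v),y)$ \Comment{\textit{global network}}
\State \Explore \Comment{\textit{learn $S_T$}}
\State for each $s\in T$ in turn, send $r(v)$ the \emph{label} $\langle s,\,d_{S_T}(s,r(v))\rangle$ \Comment{\textit{global network}}
\State \Explore \Comment{\textit{collect the labels held nearby}}
\State output $\delta(s,v)$ from Equation~\eqref{eq:main} for every $s\in V$
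\end{algorithmic}
\end{algorithm}

The first lemma says that no node is picked too often.

\begin{lemma}\label{lem:load}
With probability at least $1-n^{-c-1}$, every node is the landmark of fewer than $\gamma$ nodes.
\end{lemma}

\begin{proof}
The probability that some $\gamma$ nodes pick the same landmark is at most $n\binom n\gamma n^{-\gamma}\le n/\gamma!$. This is $n^{-\omega(1)}$, since $\gamma=\Theta(\log n)$.
\end{proof}

The second says that the landmarks of each team serve all of its members.

\begin{lemma}\label{lem:correct}
With probability at least $1-n^{-c-1}$, we have $\delta(s,u)=d(s,u)$ for all $s,u\in V$.
\end{lemma}

\begin{proof}
For each pair $(s,u)$, fix a shortest $s$-$u$-path $P$ in advance, and let $T$ be the team of $s$. The teams do not depend on the landmarks. So a set $Q$ of $h$ consecutive nodes of $P$ is disjoint from $M_T$ with probability
\[
(1-h/n)^{|T|}\le e^{-h^2/n}\le n^{-c-4}.
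\]
There are at most $n^3$ triples $(s,u,Q)$. With probability at least $1-n^{-c-1}$ this therefore happens for none of them, which we now assume.

Every finite term in \eqref{eq:main} is the weight of an $s$-$u$-walk in $G$, so $\delta(s,u)\ge d(s,u)$. For the converse, cut $P$ at its nodes in $M_T$. Each piece has fewer than $h$ inner nodes and thus at most $h$ edges. If $P$ avoids $M_T$, this gives $d_h(s,u)=d(s,u)$. Otherwise let $y$ be the last node of $M_T$ on $P$. The ends of each piece before $y$ are joined in $S_T$ by an edge no heavier than the piece, and the part of $P$ after $y$ weighs at least $d_h(y,u)$. Hence $d_{S_T}(s,y)+d_h(y,u)\le d(s,u)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
W.h.p.\ the conclusions of Lemmas~\ref{lem:load} and~\ref{lem:correct} both hold, and we assume that they do. Since $|M_T|\le|T|<2h$, we can allot $4h$ rounds to line~4 of Algorithm~\ref{alg:apsp}, with questions and answers alternating, and $2h$ rounds to line~6. In each of these rounds, a node exchanges at most one message with its own landmark and at most one with each node that picked it. By Lemma~\ref{lem:load} these are at most $\gamma$ messages, so none is lost. All finite values sent are polynomially bounded and fit into a message. Together with Lemma~\ref{lem:teams}, the running time is $O(h)=O(\sqrt{n\log n})$.

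We check that the nodes know what they need. Teammates are within $4h$ hops, so all members of $T$ know $M_T$ after line~3. The weight of an edge of $S_T$ with an endpoint in $T$ is known to that endpoint, and the weight of an edge inside $M_T$ is fetched by a member of $T$ in line~4. So after line~5 all members know $S_T$ and can compute their labels. After line~6, the nodes that hold a label for a source $s\in T$ are exactly the nodes $y\in M_T$, and $y$ holds $d_{S_T}(s,y)$. In line~7, each node $u$ learns all labels held within $h$ hops, along with their holders. More distant holders contribute $\infty$ to \eqref{eq:main}. Thus $u$ can evaluate $\delta(s,u)$ for every $s$, and its output is correct by Lemma~\ref{lem:correct}.
\end{proof}

This completes the proof for $\lambda=\infty$. We close the section by bounding the traffic on local edges.

\begin{lemma}\label{lem:local}
Theorem~\ref{thm:upper} remains true for local capacity $\lambda=2n$.
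\end{lemma}

\begin{proof}
Local edges are used only in the five calls to \Explore. We replace each call by $O(h)$ rounds in which a node sends at most $n$ messages per round to each neighbor.

For the first and last call we use Bellman--Ford. Each node $x$ holds a value $f_s(x)$ for each $s\in V$. In one round it sends these $n$ values to its neighbors, and lowers $f_s(x)$ to $f_s(y)+w(y,x)$ whenever a neighbor $y$ offers an improvement. After $k$ rounds it holds $\min_{y\in V}(f_s(y)+d_k(y,x))$, in terms of the initial values. Starting from $f_s(s)=0$ and $\infty$ elsewhere, this yields $d_h$, and a second run with unit weights yields all hop-distances up to $2h$. Nothing else is needed from the first call. If the holders of labels also start with $f_s(y)=d_{S_T}(s,y)$, then $h$ rounds yield \eqref{eq:main}, which replaces the last call.

In each of the other three calls, a node $v$ must pass a list of at most $6h$ items to the nodes within $4h$ hops. The first list is its center and the second is its landmark. The third consists of $d_h(v,y)$ for $y\in T\cup M_T$ and $d_h(r(v),y)$ for $y\in M_T$, each with its endpoints. Node $v$ sends its $j$-th item, tagged with $v$, to its neighbors in round $j$. Every other node forwards the item once, in the round after first receiving it. A node $x$ then sends this item only in round $j+\hop(v,x)$, so in any round it sends at most one item of each origin $v$. After $10h$ rounds all required items have arrived, and we stop.
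\end{proof}

\subsection{Lower Bounds for APSP}

Both bounds come from one family of trees.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $m:=\lfloor n/2\rfloor$. Suppose that $J\subseteq\{t+2,\dots,m\}$ has at least two elements, and that $j'>\alpha j$ for all $j<j'$ in $J$. Take the path $1,2,\dots,m$ and attach each of the other $n-m$ nodes as a leaf to a node of $J$. This gives $|J|^{n-m}$ trees. A leaf attached to $j$ has distance $j$ from node~$1$, and the intervals $[j,\alpha j]$ with $j\in J$ are disjoint. So a correct output of node~$1$ determines the tree. Fix a deterministic rule for dropping excess messages. By averaging, we can also fix the random bits so that the algorithm is correct on at least half of the trees.

The \emph{transcript} of a run lists the global messages, with their senders, that each of the nodes $1,\dots,t$ receives in each round. There are $2^{O(t^2\log^2n)}$ possible transcripts. The nodes $1,\dots,t+1$ start in the same states in all of the trees. By induction on $i$, the transcript determines the states of the nodes $1,\dots,t+1-i$ after round $i\le t$: a new state depends only on the old states of the node and its neighbors, and on the global messages that the node receives. In particular, the transcript determines the output of node~$1$. Therefore $\frac12|J|^{n/2}\le 2^{O(t^2\log^2n)}$, that is,
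\begin{equation}\label{eq:lower}
t=\Omega\Big(\sqrt{n\log|J|}\,\big/\log n\Big).
\end{equation}

Let $\alpha=O(\sqrt n\log n)$. If $\alpha(t+2)\ge m$, then $t=\Omega(\sqrt n/\log n)$ at once. Otherwise the same bound follows from \eqref{eq:lower} with $J=\{t+2,m\}$. Now let $\alpha=1$. We may assume $t<m/2$. Then $J=\{t+2,\dots,m\}$ has $\Omega(n)$ elements, and \eqref{eq:lower} gives $t=\Omega(\sqrt{n/\log n})$.
\end{proof}

\end{document}
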